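# Symplectic Structure of the Real Ginibre Ensemble with Arbitrary Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** All $n$-point densities of the real and complex eigenvalues of a real Ginibre matrix with an arbitrary real mean are obtained from Pfaffians over a commutative algebra of distributions. The formula holds for every dimension $N\ge2$ and every asymmetry parameter $|\tau|<1$. It involves a single kernel, explicit up to one convolution inverse. For a symmetric or antisymmetric mean of rank $r$ it becomes an integral of ordinary Pfaffians over $r(r+1)/2$ variables, whatever $n$ and $N$ are. For $\tau=0$ and a symmetric mean of rank one in the critical window, we derive a one-parameter family of Pfaffian scaling forms at the real edge.

## 1. Introduction

The real Gaussian matrices of Ginibre [1] have eigenvalues both on the real axis and in conjugate pairs, and it took four decades to find their correlations. The joint density is due to Lehmann and Sommers [2] and Edelman [3]. Pfaffian formulae were found by Kanzieper and Akemann [4], Sinclair [5], and Forrester and Nagao [6]. Sommers [7] wrote all $n$-point densities for even $N$ as quaternion determinants, built from a skew-symmetric measure and the kernel
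$$K^0_N(z,z')=\frac{z-z'}{2\sqrt{2\pi}}\,e_{N-2}(zz'),\qquad e_k(x)=\sum_{j=0}^k\frac{x^j}{j!}.\tag{1}$$
Borodin and Sinclair [8] obtained equivalent formulae and their scaling limits. Odd $N$ was treated in [9, 10] and partly symmetric matrices in [11]. In [12] the kernel was identified with an average of two characteristic polynomials.

These results concern mean zero. A general mean destroys the orthogonal invariance on which they rest, and it can create outliers [13]. For real matrices with a mean, Osman [14] proved bulk universality from integral formulae whose dimension grows with $n$ and $N$. For complex and quaternion matrices with a mean of finite rank, Liu and Zhang [15] expressed the $n$-point density as a matrix integral of an averaged product of characteristic polynomials. They found the edge limit when an eigenvalue of the mean lies exactly on the spectral circle, but did not treat real matrices. Exact 1-point formulae for complex matrices are in [16]. We know of no earlier finite-$N$ formula that generates all $n$-point densities from one kernel for a general mean.

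Here we give such a formula. Let $X_k$ be the centred real Gaussian $k\times k$ matrix with $\mathbb E X_{ij}X_{lm}=\delta_{il}\delta_{jm}+\tau\delta_{im}\delta_{jl}$, where $|\tau|<1$. We study
$$J=X_N+\begin{pmatrix}M&0\\0&0\end{pmatrix},\qquad M\in\mathbb R^{r\times r},\quad 1\le r\le N,\quad N\ge2 .\tag{2}$$
Every real mean is covered, since $r=N$ is allowed. For example, independent entries of variance one and common mean $\mu$ are orthogonally equivalent to $\tau=0$, $r=1$, $M=N\mu$. Means of low rank arise in models of neural networks [17].

The role of (1) is taken by a function of an additional $r\times r$ matrix $a$,
$$\kappa(z,z';a)=e^{-\frac\tau2(\partial_z^2+\partial_{z'}^2)}\left\{\frac{(z-z')\,e^{zz'}}{2\sqrt{2\pi}(1+\tau)(N-2)!}\int_{zz'}^\infty ds\,e^{-s}s^{N-2-r}\det\big(s-z'Ma-zM^Ta+MaM^Ta\big)\right\}.\tag{3}$$
The eigenvalue weights become measures in $a$, multiplied by a twisted convolution. The convolution is in general not commutative, but the weights commute with each other. This yields the Pfaffian formula for every mean (Theorem 1) and an ordinary integral when $M^T=\pm M$ (Theorem 2). For $\tau=0$, $r=1$ and $M=\sqrt N+\gamma N^{1/4}$ we then find the limit at the real edge (Theorem 3).

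The Grassmann calculus, including the extra generator for odd $N$, follows [7, 9]. The average over the triangular part of the Schur form appears for complex matrices in [15]. Theorem 2 is a nonsymmetric counterpart of the contour integrals of Mo and Wang [18] for real symmetric matrices with a spike of rank one. The sign of the determinant, used in section 5, is the spin variable of Tribe and Zaboronski [19].

## 2. Symplectic Structure

Put $\sigma^2=1-\tau^2$ and $\Delta(z)=\prod_{i<j}(z_j-z_i)$. We quote two consequences of the real Schur decomposition [2, 3, 9]. The case $\tau\neq0$ follows from $\tau=0$, because the density of $X_k$ is proportional to $\exp[-(\operatorname{tr}XX^T-\tau\operatorname{tr}X^2)/2\sigma^2]$ and $\operatorname{tr}X^2$ depends only on the eigenvalues.

First, the ordered real eigenvalues and the set of eigenvalues $z=x+iy$ with $y>0$ have the joint density
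$$\frac{|\Delta|}{C_k}\prod_{\rm real}e^{-\frac{x^2}{2(1+\tau)}}\prod_{y>0}2e^{\frac{y^2-x^2}{1+\tau}}\operatorname{erfc}\frac{\sqrt2y}{\sigma},\qquad C_k=(1+\tau)^{\frac k2}2^{\frac{k(k+1)}4}\prod_{j=1}^k\Gamma(j/2),\tag{4}$$
where $\Delta$ involves all $k$ eigenvalues.

Second, fix any rule for ordering the real eigenvalues and the conjugate pairs. Then $X_k$ is orthogonally similar to a block upper triangular matrix with diagonal blocks in that order. The blocks are $(x)$ for a real eigenvalue and
$$B(z,h)=\begin{pmatrix}x+\sqrt{h^2-y^2}&h\\-h&x-\sqrt{h^2-y^2}\end{pmatrix},\qquad h>y,\tag{5}$$
for a pair. Given the eigenvalues, the variables $h$ and the entries above the blocks are independent. Each $h$ has density proportional to $e^{-2h^2/\sigma^2}$ on $h>y$, and the entries above the blocks are centred Gaussians of variance $\sigma^2$.

*A twisted convolution.* Let $\mathcal A$ be the space of distributions on real symmetric $r\times r$ matrices with support in the cone $a\ge0$. Define
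$$\delta_a\star\delta_b=e^{\beta(a,b)}\delta_{a+b},\qquad\beta(a,b)=\tfrac14\operatorname{tr}\big(aMbM^T-aM^TbM\big).\tag{6}$$
In general $\mu\star\mu'$ is the image of $e^\beta\mu\otimes\mu'$ under addition, which is a proper map on the cone. The product is associative because $\beta$ is bilinear, and $\delta_0$ is its unit. The restriction of a product to a region $\operatorname{tr}a<\Lambda$ depends only on the restrictions of its factors.

Let $L=(M-\tau M^T)/\sigma^2$, so that $M=L+\tau L^T$, and write $|A|^2=\operatorname{tr}AA^T$. To a real $k\times k$ matrix $B$ we attach the measure
$$q(B)=\pi^{-kr/2}\int_{\mathbb R^{k\times r}}dv\;\exp\Big\{\operatorname{tr}(B^TvLv^T)-\frac{\sigma^2}4|vLv^T|^2\Big\}\,\delta_{v^Tv}.\tag{7}$$
It is invariant under orthogonal conjugation of $B$. Its mass on a compact set is $O(e^{C|B|})$, so its Gaussian averages below converge.

Put $A=vLv^T$ and $a=v^Tv$. The factor $e^{\operatorname{tr}X_k^TA}$ shifts the mean of $X_k$ to $A+\tau A^T=vMv^T$. Its expectation is $e^{(|A|^2+\tau\operatorname{tr}A^2)/2}$, and
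$$\tfrac12(|A|^2+\tau\operatorname{tr}A^2)-\tfrac{\sigma^2}4|A|^2=\tfrac14|A+\tau A^T|^2=\tfrac14\operatorname{tr}(aMaM^T).$$
Hence, for a polynomially bounded function $\Phi$ of the eigenvalues,
$$\mathbb E[\Phi(X_k)\,q(X_k)]=\mathbb E\Phi(X_k+vMv^T)\cdot Z_k,\qquad Z_k=\pi^{-kr/2}\!\int dv\;e^{\frac14\operatorname{tr}(aMaM^T)}\,\delta_a .\tag{8}$$
The expectation on the right depends on $v$ only through $a$, and the dot denotes multiplication of a measure by a function of $a$.

For $k=N$ this expectation is continuous in $a$, and at $a=1$ it equals $\mathbb E\Phi(J)$. The measure $Z_N$ has a positive continuous density near $a=1$, since $N\ge r$. We therefore define
$$\operatorname{ev}Y=G(1)\qquad\text{whenever }Z_N\star Y=G\cdot Z_N\text{ with }G\text{ continuous}.$$

*Commuting weights.* Let $U$ have independent centred Gaussian entries of variance $\sigma^2$. Then
$$\mathbb E\;q\begin{pmatrix}B&U\\0&B'\end{pmatrix}=q(B)\star q(B').\tag{9}$$
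To see this, split the integration variable in (7) into row blocks $v,v'$, and put $a=v^Tv$, $b=v'^Tv'$. The average over $U$ gives $\exp(\sigma^2|vLv'^T|^2/2)$. The exponent coupling $v$ and $v'$ is therefore
$$\tfrac{\sigma^2}4\big(|vLv'^T|^2-|v'Lv^T|^2\big)=\tfrac{\sigma^2}4\operatorname{tr}\big(aLbL^T-aL^TbL\big)=\beta(a,b),$$
where the last step follows by inserting $M=L+\tau L^T$ in (6).

By (9), the conditional expectation of $q(X_k)$ given the eigenvalues is the ordered $\star$-product of the averaged $q$'s of the diagonal blocks. We absorb the scalar factors of (4) and set
$$\omega_1(x)=e^{-\frac{x^2}{2(1+\tau)}}q(x),\qquad\omega_2(z)=2e^{\frac{y^2-x^2}{1+\tau}}\operatorname{erfc}\Big(\frac{\sqrt2y}\sigma\Big)\,\mathbb E_h\,q(B(z,h)).\tag{10}$$
The conditional expectation cannot depend on the ordering rule. Apply this to spectra with two blocks, for $k=2,3,4$. It follows that almost all pairs of weights commute, and by continuity *all the weights (10) commute*. So do their integrals.

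From now on products of weights and kernels are $\star$-products. As in [7] we form the skew-symmetric measure
$$\mathcal F(z,z')=\delta(y)\delta(y')\operatorname{sgn}(x'-x)\,\omega_1(x)\omega_1(x')+i\,\delta^2(z-\bar z')\big[\Theta(y)\omega_2(z)-\Theta(y')\omega_2(z')\big],\tag{11}$$
with $\Theta$ the step function.

*The generating functional.* Let $\zeta_1,\dots,\zeta_N$ be Grassmann generators, let $\xi(z)=\sum_jz^{j-1}\zeta_j$, and let $[\,\cdot\,]$ denote the coefficient of $\zeta_1\cdots\zeta_N$. For bounded measurable $f$ put
$$\alpha[f]=\int dx\,f(x)\omega_1(x)\xi(x),\qquad\Omega[f]=\frac12\int d^2z\,d^2z'\,f(z)f(z')\mathcal F(z,z')\xi(z)\xi(z').\tag{12}$$
We omit the argument when $f\equiv1$. For $0\le m\le N$ we have
$$\big[\xi(\lambda_1)\cdots\xi(\lambda_m)(1+\alpha[f])e^{\Omega[f]}\big]=C_{N-m}\Delta(\lambda)\;\mathbb E\Big[\prod_i\det(X_{N-m}-\lambda_i)\prod_jf(z_j)\;q(X_{N-m})\Big],\tag{13}$$
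where the $z_j$ are the eigenvalues of $X_{N-m}$.

Indeed, $[\xi(z_1)\cdots\xi(z_N)]=\Delta(z)$. The modulus in (4) is obtained by listing the real eigenvalues in increasing order and writing $i\xi(z)\xi(\bar z)$ for each pair. The sum over the number of pairs exponentiates the complex part of $\Omega[f]$. By de Bruijn's identity [20], the sum over the number of ordered real eigenvalues gives $1+\alpha[f]$ times the exponential of the part of $\Omega[f]$ on the real axis. That identity uses only $\operatorname{Pf}[\operatorname{sgn}(x_j-x_i)]=\prod_{i<j}\operatorname{sgn}(x_j-x_i)$ and the commutativity of the weights. The extra factors $\xi(\lambda_i)$ supply $\Delta(\lambda)\prod_{i,j}(z_j-\lambda_i)$, which proves (13).

In particular $C_NZ_N=[(1+\alpha)e^\Omega]$ commutes with the weights.

*The inverse of $Z_N$.* We use the Laplace transform $\hat\mu(W)=\int e^{-\operatorname{tr}Wa}\mu(da)$ for complex symmetric $W$. A function that is holomorphic and polynomially bounded in a tube $\operatorname{Re}W>c$ is the transform of an element of $\mathcal A$ [21]. Let $\rho\in\mathcal A$ have the transform $(\det W)^{N/2}$.

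For a smooth compactly supported function $\Phi(v)=\int dv'\,\tilde\Phi(v')e^{i\operatorname{tr}v'^Tv}$ on $\mathbb R^{k\times r}$,
$$\pi^{-kr/2}\int dv\,\Phi(v)e^{-\operatorname{tr}vWv^T}=(\det W)^{-k/2}\int dv'\,\tilde\Phi(v')e^{-\frac14\operatorname{tr}v'W^{-1}v'^T}.\tag{14}$$
In the tube, $\operatorname{Re}W^{-1}>0$ and $\|W^{-1}\|\le1/c$. The last integral is therefore bounded by $\|\tilde\Phi\|_1$, and it tends uniformly to $\Phi(0)$ as $c\to\infty$.

Fix $\Lambda$ and a smooth compactly supported $\varphi$ equal to 1 near $\{a\ge0,\ \operatorname{tr}a\le\Lambda\}$. Write
$$\varphi(a)\varphi(b)e^{\beta(a,b)}=\int dY\,dY'\,\psi(Y,Y')e^{-i\operatorname{tr}(Ya+Y'b)},$$
where $\psi$ is a Schwartz function with integral 1. On $\operatorname{tr}a<\Lambda$, the product $\mu\star\mu'$ agrees with the distribution whose transform is
$$\int dY\,dY'\,\psi(Y,Y')\,\hat\mu(W+iY)\,\hat\mu'(W+iY').$$
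On bounded holomorphic functions in the tube this bilinear operation has norm at most $\|\psi\|_1$, for every $c$.

Apply it to $\rho$ and $\varphi\cdot Z_N$, in either order. The ratio $\det(W+iY)^{N/2}/\det(W+iY')^{N/2}$ has modulus at most $(1+|Y-Y'|/c)^{rN/2}$, and it tends to 1 uniformly in $W$ as $c\to\infty$. By (14) and dominated convergence, the resulting transform tends uniformly to 1. For large $c$ a Neumann series thus inverts both $\rho\star Z_N$ and $Z_N\star\rho$ on $\operatorname{tr}a<\Lambda$. So $Z_N$ has a unique two-sided inverse there. These inverses are consistent as $\Lambda$ grows, and they define $Z_N^{-1}\in\mathcal A$.

The weights, the integrals of their products, and $Z_N^{-1}$ generate a commutative algebra. All remaining calculations take place in it.

*The kernel.* For even $N$ put $\Omega'[f]=\Omega[f]$. For odd $N$ we adjoin to the plane a point $\infty$ of unit mass, with
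$$\xi(\infty)=\zeta_{N+1},\qquad f(\infty)=1,\qquad\mathcal F(z,\infty)=-\mathcal F(\infty,z)=\delta(y)\omega_1(x).$$
Then (12) becomes $\Omega'[f]=\Omega[f]+\alpha[f]\zeta_{N+1}$. In both cases let $\langle\,\cdot\,\rangle$ be $(C_NZ_N)^{-1}$ times the top coefficient of $(\,\cdot\,)e^{\Omega'}$. This is a normalized Gaussian Grassmann average. Wick's theorem holds for it, being a polynomial identity valid over any commutative algebra. By (8) and (13), the eigenvalues of $J$ satisfy
$$\mathbb E\prod_{j=1}^Nf(z_j)=\operatorname{ev}\big\langle e^{\Omega'[f]-\Omega'}\big\rangle.\tag{15}$$

We claim that the kernel $K(z,z')=\langle\xi(z')\xi(z)\rangle$ is
$$K(z,z')=Z_N^{-1}\star\big(\kappa(z,z';a)\cdot Z_{N-2}\big),\tag{16}$$
supplemented for odd $N$ by
$$K(\infty,z)=-K(z,\infty)=Z_N^{-1}\star\left(\frac{e^{-\tau\partial_z^2/2}\{z^{N-1-r}\det(z-Ma)\}}{(1+\tau)^{1/2}\,2^{N/2}\,\Gamma(N/2)}\cdot Z_{N-1}\right).\tag{17}$$
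No negative powers of $s$ or $z$ occur in (3) or (17), because $a$ has rank at most $k$ on the support of $Z_k$.

The numerical denominators in (3) and (17) are $C_N/C_{N-2}$ and $C_N/C_{N-1}$. By (8) and (13) it remains to average one or two characteristic polynomials of $X_k+A$, where now $A=vMv^T$.

Let $\tau=0$. Distinct minors of $X_k$ are orthogonal, and a minor of size $j$ has second moment $j!$. Expansion in minors and the Cauchy–Binet formula give $\mathbb E\det(z-X_k-A)=\det(z-A)$ and
$$\mathbb E\det(z-X_k-A)\det(z'-X_k-A)=\int_0^\infty du\,e^{-u}\det\big(u+(z-A)(z'-A^T)\big).$$
Put $s=u+zz'$ and use $\det(s+vHv^T)=s^{k-r}\det(s+Ha)$. This proves the claim for $\tau=0$.

For general $\tau$, the Gaussian average of a polynomial in $A$ acquires the further operator $e^{\tau\mathcal D/2}$, with $\mathcal D=\sum_{i,j}\partial_{A_{ij}}\partial_{A_{ji}}$. Direct differentiation gives $\mathcal D\det(z-A)=-\partial_z^2\det(z-A)$. For $P=\det(z-A)\det(z'-A)$, the mixed terms in $\mathcal DP$ are
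$$2P\operatorname{tr}\big[(z-A)^{-1}(z'-A)^{-1}\big]=-\frac{2(\partial_z-\partial_{z'})P}{z-z'}.$$
Hence $\mathcal D[(z-z')P]=-(\partial_z^2+\partial_{z'}^2)[(z-z')P]$. This gives the heat operators in (3) and (17), and proves the claim.

## 3. 1- and 2-point densities

The densities $R_n$ are the symmetric measures on $\mathbb C^n$ defined by
$$\mathbb E\prod_j(1+u(z_j))=\sum_n\frac1{n!}\int R_n\,u(z_1)\cdots u(z_n).$$
They contain singular parts from real eigenvalues and from conjugate pairs. Formulae for them are understood after integration against products of bounded functions.

With $\chi(z)=\int d^2z'\,\mathcal F(z,z')\xi(z')$ we have
$$\Omega'[1+u]-\Omega'=\int d^2z\,u(z)\xi(z)\chi(z)+\frac12\int d^2z\,d^2z'\,u(z)u(z')\mathcal F(z,z')\xi(z)\xi(z').\tag{18}$$
Write $\mathcal FK$ for the composition of kernels, where integrations include $\infty$ for odd $N$. The contractions between fields at $z$ and $z'$ are
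$$\langle\xi\xi'\rangle=-K,\qquad\langle\xi\chi'\rangle=K\mathcal F,\qquad\langle\chi\xi'\rangle=-\mathcal FK,\qquad\langle\chi\chi'\rangle=\mathcal FK\mathcal F.\tag{19}$$
Put $\widetilde{\mathcal F}=\mathcal F-\mathcal FK\mathcal F$, and let the indices $kl$ stand for the arguments $(z_k,z_l)$. The first two orders of (15) are
$$R_1=\operatorname{ev}(\mathcal FK)_{11},\qquad R_2=\operatorname{ev}\big\{(\mathcal FK)_{11}(\mathcal FK)_{22}-(\mathcal FK)_{12}(\mathcal FK)_{21}-K_{12}\widetilde{\mathcal F}_{12}\big\}.\tag{20}$$

Let us make this explicit for $\tau=0$, $r=1$, $N\ge3$ and a mean $\theta>0$. By (8) we may take $M=1$, write $a=t$, and evaluate at $t=\theta$ instead of $t=1$. The product is then ordinary convolution on $t\ge0$. Polar coordinates in (7) give the densities
$$\begin{aligned}Z_k(t)&=\frac{t^{k/2-1}e^{t^2/4}}{\Gamma(k/2)},\qquad\qquad\omega_1(x;t)=\frac{e^{-x^2/2+xt-t^2/4}}{\sqrt{\pi t}},\\ \omega_2(z;t)&=e^{y^2-x^2+xt-t^2/4}\,V(y,t),\qquad V(y,t)=\frac{4\sqrt2}{\sqrt\pi}\int_y^\infty dh\,e^{-2h^2}I_0\big(t\sqrt{h^2-y^2}\big),\end{aligned}\tag{21}$$
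where $I_0$ is the modified Bessel function.

Let $w=\delta_0'$, which acts as $d/dt$, and let $p=Z_N^{-1}\star Z_{N-2}$. Since $Z_{N-2}(t)=\frac{N-2}{2t}Z_N(t)$ and $Z_N'(t)=Z_{N-2}(t)+\frac t2Z_N(t)$, equation (16) becomes
$$K(z,z')=\frac{z-z'}{2\sqrt{2\pi}}\left[\Big(w-\frac{z+z'}2\Big)e_{N-3}(zz')+p\,\frac{(zz')^{N-2}}{(N-2)!}\right].\tag{22}$$
The tridiagonal coefficient matrix of (1) has become pentadiagonal, and the inverse $Z_N^{-1}$ enters only through a term of rank two. For instance, the density in the upper half plane is
$$R_1(z)=\frac{y}{\sqrt{2\pi}\,Z_N(\theta)}\int_0^\theta dt\;\omega_2(z;\theta-t)\left[\big(Z_N'(t)-xZ_N(t)\big)e_{N-3}(|z|^2)+Z_{N-2}(t)\frac{|z|^{2N-4}}{(N-2)!}\right].\tag{23}$$
For $\theta\to0$ this is Edelman's density [3].

## 4. $n$-point densities

**Theorem 1.** *For every $N\ge2$, $|\tau|<1$, real $M$ and $n\ge1$, the densities of the matrix (2) are*
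$$R_n(z_1,\dots,z_n)=\operatorname{ev}\ \operatorname{Pf}\begin{bmatrix}K(z_k,z_l)&(K\mathcal F)(z_k,z_l)\\-(\mathcal FK)(z_k,z_l)&\widetilde{\mathcal F}(z_k,z_l)\end{bmatrix}_{k,l=1}^n.\tag{24}$$
*Here $\mathcal F$ is given by (11) and $K$ by (16), with the point $\infty$ and (17) added for odd $N$. The entries commute, and the Pfaffian is formed with the product (6).*

*Proof.* The terms of order $n$ in (15) and (18) give
$$R_n=\operatorname{ev}\sum_\pi\Big\langle\prod_{\{k,l\}\in\pi}\mathcal F(z_k,z_l)\xi(z_k)\xi(z_l)\prod_{j\ \rm unmatched}\xi(z_j)\chi(z_j)\Big\rangle,\tag{25}$$
where $\pi$ runs over the partial matchings of $\{1,\dots,n\}$.

Now expand $\langle\xi(z_1)\chi(z_1)\cdots\xi(z_n)\chi(z_n)\rangle$ by Wick's theorem, but add $-\mathcal F(z_k,z_l)$ to each contraction $\langle\chi(z_k)\chi(z_l)\rangle$. Since $\xi_k\chi_k\xi_l\chi_l=-\xi_k\xi_l\chi_k\chi_l$, the terms in which the added contractions form the matching $\pi$ sum to the term $\pi$ of (25). By (19), the sum in (25) is thus the Pfaffian with blocks $\left[\begin{smallmatrix}-K&K\mathcal F\\-\mathcal FK&-\widetilde{\mathcal F}\end{smallmatrix}\right]$. Multiplying each block on both sides by $\operatorname{diag}(i,-i)$, which has determinant 1, gives (24). ∎

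For $M=0$ every entry is a scalar times the distribution with transform $(\det W)^j$, $j=0,\pm1$, and these factors cancel in the Pfaffian. With $\tau=0$ we recover the quaternion determinants of [7] for even $N$ and of [9] for odd $N$.

If $M^T=\pm M$, then $\beta=0$ and the Laplace transform turns $\star$ into multiplication. A cutoff is needed because $Z_N$ grows too fast. Fix $\varphi$ as in section 2, with $\Lambda=r+1$, and write $\mu^W=\int\varphi(a)e^{-\operatorname{tr}Wa}\mu(da)$. Let $\operatorname{Pf}_n(W)$ be the ordinary Pfaffian obtained from (24) by the replacements
$$\omega_1\to\omega_1^W,\qquad\omega_2\to\omega_2^W,\qquad K\to(\kappa\cdot Z_{N-2})^W/Z_N^W,$$
and the corresponding replacement in (17).

**Theorem 2.** *Let $N\ge2$, $|\tau|<1$ and $M^T=\pm M$. For all sufficiently large $c$, and independently of $\varphi$,*
$$R_n(z_1,\dots,z_n)=\lim_{\epsilon\downarrow0}\frac{\int dY\,e^{i\operatorname{tr}Y-\epsilon\operatorname{tr}Y^2}\,Z_N^{c+iY}\operatorname{Pf}_n(c+iY)}{\int dY\,e^{i\operatorname{tr}Y-\epsilon\operatorname{tr}Y^2}\,Z_N^{c+iY}},\tag{26}$$
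*where $Y$ runs over the real symmetric $r\times r$ matrices. If $N>2r$, both integrals converge absolutely at $\epsilon=0$.*

*Proof.* By (14), $|(\det W)^{N/2}Z_N^W-1|<1/2$ in some tube $\operatorname{Re}W>c_0$. The same formula shows that each finite argument of $K$ contributes a factor $O(|\det W|^{1/2})$, and each finite argument of $\mathcal F$ a factor $O(|\det W|^{-1/2})$. For a block $B$ the constant is $O(e^{C|B|})$, which is integrable against the Gaussian weights. In each term of the Pfaffian every variable occurs once in $K$ and once in $\mathcal F$. Hence $Z_N^W\operatorname{Pf}_n(W)$, integrated against test functions, is holomorphic in the tube and is $O(|\det W|^{-N/2})$.

It is the transform of the distribution obtained from $Z_N\star\operatorname{Pf}$ by inserting the cutoff in each ingredient. This changes nothing on $\operatorname{tr}a<r+1$, also for $Z_N^{-1}$, by uniqueness of the inverse. Near $a=1$ this distribution is therefore a continuous function, and by Theorem 1 its value at $a=1$ is $R_n$ times the density of $Z_N$. Fourier inversion with a Gaussian factor gives (26). Finally, passing to the eigenvalues of $Y$ shows that $|\det(c+iY)|^{-N/2}$ is integrable when $N>2r$. ∎

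In particular, for independent Gaussian entries with a common mean and variance, every $n$-point density is a single contour integral of a quaternion determinant.

## 5. Scaling forms at the real edge

We return to the setting of (21) and (22), with $\theta$ near the value $\nu=\sqrt N$ at which an outlier separates. For real $\gamma$ define
$$\mathcal K(\eta,\eta')=\frac{\eta-\eta'}{8\pi}\,e^{-(\eta-\eta')^2/2}\int_0^\infty ds\,(\gamma^2+s)\,e^{-(s+\eta+\eta')^2/2},\tag{27}$$
$$g_1(x)=\int_0^\infty\frac{dt}{\sqrt{\pi t}}\,e^{(x-\gamma^2/2)t-t^2/4},\qquad g_2(x+iy)=\int_0^\infty dt\,V(y,t)\,e^{(x-\gamma^2/2)t-t^2/4}.\tag{28}$$
For real $x$ and for $\operatorname{Im}\eta>0$, respectively, put
$$(\mathcal E\Phi)(x)=-2g_1(x)\int_{-\infty}^xdx'\,g_1(x')\Phi(x'),\qquad(\mathcal E\Phi)(\eta)=i\,g_2(\eta)\Phi(\bar\eta).\tag{29}$$
Let $\mathcal E_1$ and $\mathcal E_2$ act on the first and second argument of $\mathcal K$. Double integrals are taken with a common lower limit tending to $-\infty$; the limit exists by antisymmetry. Let $\mathcal G(\eta,\eta')=\operatorname{sgn}(\eta'-\eta)g_1(\eta)g_1(\eta')$ if both arguments are real, and $\mathcal G=0$ otherwise.

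**Theorem 3.** *Let $\tau=0$, $r=1$, and let the mean be $\theta=\sqrt N+(\gamma+o(1))N^{1/4}$ with $\gamma$ real. For distinct points of the closed upper half plane, regard $R_n$ as a density with respect to length in the real arguments and area in the others. Then, as $N\to\infty$ with either parity, uniformly on bounded sets,*
$$R_n(\sqrt N+\eta_1,\dots,\sqrt N+\eta_n)\to\operatorname{Pf}\left[\begin{pmatrix}\mathcal K&-\mathcal E_2\mathcal K\\-\mathcal E_1\mathcal K&\mathcal G+\mathcal E_1\mathcal E_2\mathcal K\end{pmatrix}(\eta_k,\eta_l)\right]_{k,l=1}^n.\tag{30}$$

*Proof.* Constants $C$ may depend on $n$, $\gamma$ and the bounded set, and $N$ is large.

*(i) Reduction.* In (25) we have $\chi(z)=i\omega_2(z)\xi(\bar z)$ for $y>0$. For real $x>0$,
$$\chi(x)=\omega_1(x)\Big(\varepsilon-2\int_0^xd\lambda\,\omega_1(\lambda)\xi(\lambda)\Big),\qquad\varepsilon=\int d\lambda\,\operatorname{sgn}(\lambda)\,\omega_1(\lambda)\xi(\lambda),$$
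with $\zeta_{N+1}$ added to $\varepsilon$ for odd $N$. Split the integral in $\chi(x)$ at $\nu$. The linear form $\varepsilon-2\int_0^\nu\omega_1\xi$ does not depend on $x$, so it occurs at most once in a nonzero product.

Thus $R_n$ is a finite sum of integrals, over some real $\lambda_j$, of expressions $Z_N(\theta)^{-1}(\text{weights}\star D)(\theta)$ or the same with $D'$, where
$$D=Z_N\star\langle\xi(\lambda_1)\cdots\xi(\lambda_m)\rangle,\qquad D'=Z_N\star\langle\xi(\lambda_1)\cdots\xi(\lambda_m)\,\varepsilon\rangle,\qquad m\le2n.\tag{31}$$
There is one weight $\omega_1$ for each real $\lambda_j$ and one $\omega_2$ for each conjugate pair. All $\lambda_j-\nu$ are bounded, except that in $D$ one real variable may range over $(0,\nu)$.

Let $t_j$ be the convolution variables of the weights and $T=\sum t_j$, so that $D$ and $D'$ are evaluated at $t=\theta-T$. We move the factor $e^{\nu T}\prod_je^{-\lambda_j^2/2}$ from the weights to $D$ and $D'$. What remains of each weight is the integrand of (28) with $\gamma=0$, at the point $\lambda_j-\nu$. Since $I_0(u)\le e^u$ gives $V(y,t_j)\le Ce^{t_j^2/8}$, this remainder is at most $Ct_j^{-1/2}e^{Ct_j-t_j^2/8}$. Any bound $Ce^{CT+o(1)T^2}$ on the other factor therefore permits dominated convergence in the $t_j$.

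*(ii) The elements $w$ and $p$.* Put $\ell(t)=\log(e^{-\nu t}Z_N(t))$. Then
$$\ell'(t)=\frac{(t-\nu)^2-2}{2t},\qquad\ell''(t)=\frac12-\frac{N-2}{2t^2}.$$
For fixed $j\ge0$, the function $\ell-j\log t$ has a bounded derivative at $\theta$, and its second derivative is at most $CN^{-1/4}$ on $(0,\theta]$. Taylor's formula gives
$$(\theta/t)^j\,e^{\ell(t)-\ell(\theta)}\le e^{CT+o(1)T^2},\qquad t=\theta-T\in(0,\theta].\tag{32}$$
On this interval $|\ell'|\le C(1+T)\theta/t$, and $|\ell^{(i)}|\le C(\theta/t)^i$ for $i\ge2$. For bounded $T$ we have $\ell'\to\gamma^2/2$, while the higher derivatives tend to 0.

Set $\tilde w=w-\nu$ and $\tilde p=2p/\nu$. Then $\tilde w^j\star Z_N=e^{\nu t}\partial_t^je^\ell$ and $(\tilde p\star Z_N)(t)=\frac{N-2}{\nu t}Z_N(t)$. Consequently, for $i=0,1$ and each integer $j\ge0$,
$$e^{\nu T}\,\frac{(\tilde p^{\,i}\tilde w^j\star Z_N)(\theta-T)}{Z_N(\theta)}\to\Big(\frac{\gamma^2}2\Big)^je^{-\gamma^2T/2},\tag{33}$$
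and the left side is bounded by $Ce^{CT+o(1)T^2}$.

*(iii) The terms $D$.* Wick's theorem gives $D=Z_N\star\operatorname{Pf}[K(\lambda_j,\lambda_i)]_{i,j}$. By (22) this Pfaffian is a polynomial in $\tilde w$ and $\tilde p$. It has degree at most one in $\tilde p$, because the coefficient of $p$ in (22) has rank two. So (33) applies, and in the limit $\tilde w$ and $\tilde p$ are replaced by $\gamma^2/2$ and 1.

For $z=\nu+\eta$, $z'=\nu+\eta'$ and $S=\eta+\eta'$, Stirling's formula and the incomplete gamma integral give, locally uniformly,
$$\nu\,e^{-zz'}\frac{(zz')^{N-2}}{(N-2)!}\to\frac{e^{-S^2/2}}{\sqrt{2\pi}},\qquad e^{-zz'}e_{N-3}(zz')\to\int_0^\infty\frac{ds}{\sqrt{2\pi}}\,e^{-(s+S)^2/2}.$$
Together with $e^{-S^2/2}=\int_0^\infty(s+S)e^{-(s+S)^2/2}ds$, this turns $e^{-(z^2+z'^2)/2}K(z,z')$ into (27).

If $z'$ ranges over $(0,\nu)$, we use that $|e_{N-3}(zz')|$ and $\nu|zz'|^{N-2}/(N-2)!$ are at most $Ce^{|z|z'}$. The coefficients of $1,\tilde w,\tilde p$ in $e^{-(z^2+z'^2)/2}K(z,z')$ are then at most $Ce^{-\eta'^2/4}$. So dominated convergence applies to this integration too. The factor $e^{-\gamma^2T/2}$ in (33) separates the $t_j$-integrals into the weights (28).

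*(iv) The terms $D'$ vanish in the limit.* Let $\alpha_\pm$ be the parts of $\alpha$ from the two half axes. Take $f=\operatorname{sgn}$ on the real axis and $f=1$ elsewhere. Then
$$(1+\alpha[f])e^{\Omega[f]}=(1+\alpha_+-\alpha_--2\alpha_-\alpha_+)e^\Omega.$$
For even $N$ its odd part is $\varepsilon e^{\Omega}$. For odd $N$ its even part is the coefficient of $\zeta_{N+1}$ in $\varepsilon e^{\Omega'}$. Since $m$ is odd, (8) and (13) give in both cases
$$D'(t)=P(\lambda)\,Z_{N-m}(t),\qquad P(\lambda)=\frac{C_{N-m}}{C_N}\Delta(\lambda)\,\mathbb E\Big[\operatorname{sgn}\det J'\prod_{j=1}^m\det(J'-\lambda_j)\Big],\tag{34}$$
where $J'$ is $X_{N-m}$ with $t$ added to its $(1,1)$ entry.

For $m=1$ the polynomial $P$ has degree at most one. Indeed, a higher coefficient involves only principal minors that omit some row $i\ge2$. Changing the sign of that row preserves the minor and the law of $J'$, but reverses $\operatorname{sgn}\det J'$. By Wick's theorem it follows for every odd $m$ that *each monomial of $P$ has some exponent at most one*.

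To bound the coefficients of $P$, let $N-m-1\le k\le N$ and $2l=m+1$, and put $Q(\lambda)=\mathbb E\prod_{j=1}^{2l}\det(X_k-\lambda_j)$. Equation (13) and Wick's theorem at $M=0$ give
$$\Delta(\lambda)\,Q(\lambda)=\frac{C_{k+2l}}{C_k}\operatorname{Pf}[K^0_{k+2l}(\lambda_j,\lambda_i)].$$
We have $|K^0_{k+2l}(z,z')|\le|z-z'|e^{(|z|^2+|z'|^2)/2}$ and $C_{k+2l}/C_k\le N^CN!^{\,l}$. Hence
$$|Q(\lambda)|\le N^CN!^{\,l}\prod_je^{|\lambda_j|^2/2}$$
if $|\lambda_j|\le\nu+1$ and the mutual distances are at least $1/N$. For $|\lambda_j|\le\nu$ the separation is unnecessary. By the maximum principle, the variables can be moved one at a time by $O(1/N)$ into separated positions without decreasing $|Q|$.

This bounds $\mathbb E|\det(X_k-\lambda)|^{2l}$. Now $\det(J'-\lambda)$ is a centred determinant of size $N-m$ plus $t$ times one of size $N-m-1$. Hölder's inequality and $C_{N-m}/C_N\le N^CN!^{-m/2}$ therefore give
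$$|P(\lambda)|\le N^C\prod_je^{|\lambda_j|^2/2}\qquad(|\lambda_j|\le\nu,\ \ 0<t\le\theta).$$
The degree of $P$ in each variable is less than $N$. Cauchy's estimate on the circles $|\lambda_j|=\sqrt{n_j}$ bounds the coefficient of $\prod\lambda_j^{n_j}$ by $N^C\prod(n_j!)^{-1/2}$.

For bounded $\lambda_j-\nu$, the quantity $|\lambda_j^{n_j}e^{-\lambda_j^2/2}|/\sqrt{n_j!}$ is at most $C$ for all $n_j$, and at most $e^{-N/3}$ for $n_j\le1$. Thus $|P\prod_je^{-\lambda_j^2/2}|\le N^Ce^{-N/3}$. Since $Z_{N-m}(t)\le N^C(\theta/t)^{m/2}Z_N(t)$, the bound (32) shows that the terms $D'$ tend to zero.

The limit of $R_n$ is therefore the sum (25) with $\varepsilon$ deleted, the scalar weights (28), the kernel (27), and the lower limit $-\infty$. We regroup it as in the proof of Theorem 1, first with a finite common lower limit, and obtain (30). ∎

The limit depends only on $\gamma^2$, so it is the same on both sides of the threshold. As a check, let $\gamma=0$ and $\operatorname{Im}\eta\to\infty$. Since $ye^{2y^2}V(y,t)\to\sqrt{2/\pi}\,e^{t^2/8}$, the 1-point density tends to the one found in [15] for complex matrices with one critical spike.

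On the real axis the limiting density is $2g_1(x)\int_{-\infty}^xg_1(x')\mathcal K(x,x')\,dx'$. For $\gamma=0$ and $x\to+\infty$, Laplace's method gives $g_1(x)\sim\sqrt{2/x}\,e^{x^2}$ and
$$\mathcal K(x,x')\sim\frac{(x-x')\,e^{-x^2-x'^2}}{8\pi(x+x')^2}\qquad(0<x'<x),$$
while the region $x'<0$ contributes $O(x^{-3/2})$ to the density. The limiting density is thus asymptotic to
$$\frac1{2\pi x}\int_0^1\frac{(1-u)\,du}{\sqrt u\,(1+u)^2}=\frac1{2\pi x}.$$
At the threshold this algebraic tail replaces the Gaussian tail of the centred ensemble.

## 6. Conclusion

The quaternion determinant formula of [7] extends to every real mean, every $N\ge2$ and every $|\tau|<1$, once its entries are taken in a commutative algebra of distributions. The commutativity comes from the freedom to order the Schur blocks. For symmetric and antisymmetric means the formula is an ordinary integral whose dimension depends only on the rank of the mean.

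Two questions are left open. For other means we have not reduced (24) to an ordinary integral. The edge limit has been proved only for $\tau=0$ and a symmetric mean of rank one; Theorem 2 gives a finite-$N$ starting point for higher rank and for weak asymmetry.
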